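# A short proof of the regret lower bound for budgeted online kernel selection

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Liao (2022) proved that an online kernel selection algorithm keeping at most $B$ examples can be forced to suffer regret $\Omega(\|f^*\|\max\{\sqrt T,T/\sqrt B\})$ under the hinge loss or the absolute loss. We give a short, self-contained proof of this theorem. The adversary draws independent signed coordinate vectors and labels each one by its sign. A single identity for the kernel on these vectors yields both a competitor with zero loss and an expected loss of at least $T/2$ for the learner. The proof covers Gaussian kernels of arbitrary widths and treats all $T$ and $B$ together. For polynomial kernels we also remove probability from the argument: one fixed cyclic sequence defeats every memory-bounded algorithm on every run.

**Keywords** Online learning · Kernel selection · Memory budget · Lower bounds

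## 1 Introduction

In online kernel selection, a learner is given kernels $\kappa_1,\ldots,\kappa_K$ with reproducing kernel Hilbert spaces (RKHSs) $\mathcal H_1,\ldots,\mathcal H_K$. It must predict on a stream $(\mathbf x_t,y_t)$, $t=1,\ldots,T$, without knowing which kernel suits the data. In round $t$ it commits to a hypothesis $f_t$ and pays $\ell(f_t(\mathbf x_t),y_t)$. Its regret against $\mathcal H_i$ is

$$
\mathrm{Reg}(\mathcal H_i):=\sum_{t=1}^T\ell(f_t(\mathbf x_t),y_t)-\min_{f\in\mathcal H_i}\sum_{t=1}^T\ell(f(\mathbf x_t),y_t).
$$

The main theorem of Li and Liao (2022, Theorem 1) quantifies the price of building $f_t$ from only $B$ examples. For the hinge loss and the absolute loss, there are $K$ kernels and an oblivious adversary such that every such learner satisfies, for every $i$,

$$
\mathbb E[\mathrm{Reg}(\mathcal H_i)]=
\begin{cases}
\Omega\big(\|f_i^*\|_{\mathcal H_i}L\sqrt T\big)&\text{if }T=O(B),\\
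\Omega\big(\|f_i^*\|_{\mathcal H_i}LT/\sqrt B\big)&\text{otherwise.}
\end{cases}\tag{1}
$$

Here $f_i^*$ minimizes the cumulative loss over $\mathcal H_i$, and $L$ is the Lipschitz constant of the loss.

The original proof uses Gaussian kernels on equi-distant instances. It has one adversary for $T\le 2\mathrm e^{1/4}B$ and another for larger $T$. The second runs an initial phase and then a series of epochs, during which correlated pairs of examples are drawn from a growing pool. The learner's loss is estimated through a harmonic sum, and the competitor is found by solving a linear system.

In this paper, we replace these steps by one observation. Suppose that $\kappa$ depends only on inner products and norms. Then, on the signed coordinate vectors, $\kappa(\mathbf x,\mathbf z)-\kappa(\mathbf x,-\mathbf z)$ is a constant multiple of $\langle\mathbf x,\mathbf z\rangle$. So a support vector helps to tell $\mathbf z$ from $-\mathbf z$ only if it lies on the same axis. The competitor can use all the axes, while the learner can use at most $B$ of them. Table 1 compares the resulting proofs with the earlier ones.

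**Table 1** Comparison of lower bound proofs

| Proof | Loss | Kernels | Adversary | Dimension |
|---|---|---|---|---|
| Li and Liao (2022) | Hinge, absolute | $K$ Gaussian | Two cases, initial phase, epochs | $T-1$ |
| Li and Liao (2024) | Logistic | One polynomial | Initial phase, then resampling | $3B$ |
| Theorem 1 | Hinge, absolute | $K$ Euclidean, including Gaussian | I.i.d. | $\min\{2B,T\}$ |
| Theorem 2 | Hinge, absolute | $K$ polynomial | One fixed cycle | $\min\{2B,T\}$ |

### 1.1 Related work

Dekel et al. (2008) used $B+1$ orthonormal instances to show the limits of a budget: a hypothesis supported on $B$ of them vanishes on the remaining one. Exact or approximate orthogonality in the RKHS also underlies the lower bounds of Zhang et al. (2013) for smooth losses, and those of Cotter et al. (2013) and Cesa-Bianchi et al. (2015) for batch learning.

Li and Liao (2022) dispensed with orthogonality in the RKHS. We take two ideas from their proof. One is to confront the learner with two oppositely labelled instances on which its hypothesis agrees. The other is to use a signed sum of kernel functions as the competitor.

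The shortest related argument that we know of is that of Li and Liao (2024, Theorem 4), for the logistic loss and the kernel $\langle\mathbf x,\mathbf z\rangle^p$. It presents $3B$ basis vectors and then resamples them uniformly. We too sample from a fixed pool of size $O(B)$. That argument can be adapted to the hinge loss, but it has two phases, needs a horizon long enough for the first phase, and relies on orthogonality in the RKHS, which Gaussian kernels do not provide. Our Theorem 1 needs none of these. For the polynomial kernels used there, our Theorem 2 needs no sampling either. Its count of cache hits per pass is a standard argument from the analysis of paging (cf. Sleator and Tarjan 1985).

### 1.2 Contributions

- We prove (1) from one identity and one average, with no phases, epochs, separate regimes or auxiliary lemmas. The only fact about RKHSs used in the proof is the reproducing property.
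- We give a deterministic proof of (1) for polynomial kernels. It supplies a single sequence that is hard for all memory-bounded algorithms, whereas the earlier proofs supply a distribution over sequences.
- We recover the lower bound for time constraints (Li and Liao 2022, Theorem 7) as a corollary.

## 2 Problem setup

Write $[n]=\{1,\ldots,n\}$, and let $\mathbf e_1,\ldots,\mathbf e_n$ be the standard basis of $\mathbb R^n$. Labels lie in $\{-1,1\}$. Throughout, $\ell(v,y)$ is either $\max\{0,1-yv\}$ or $|v-y|=|1-yv|$. Both losses are nonnegative, have $L=1$, and satisfy $\ell(y,y)=0$ and $\ell(0,y)=1$. Both are at least $1-yv$, so

$$
\ell(v,1)+\ell(v,-1)\ge 2\qquad\text{for all }v\in\mathbb R.\tag{2}
$$

As in Li and Liao (2022), the candidates are Euclidean kernels.

**Assumption 1** Each $\kappa_i$ is positive semidefinite, and $\kappa_i(\mathbf x,\mathbf z)$ depends only on $\langle\mathbf x,\mathbf z\rangle$, $\|\mathbf x\|_2$ and $\|\mathbf z\|_2$.

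**Definition 1** (Budgeted algorithm) Let $B\ge1$ be an integer. A possibly randomized algorithm is *$B$-budgeted* if, before seeing the example of round $t$, it chooses a set $S_t\subseteq\{\mathbf x_1,\ldots,\mathbf x_{t-1}\}$ with $|S_t|\le B$ and a hypothesis

$$
f_t=\sum_{\mathbf x\in S_t}\sum_{i=1}^K a_{t,\mathbf x,i}\,\kappa_i(\mathbf x,\cdot),\qquad a_{t,\mathbf x,i}\in\mathbb R.\tag{3}
$$

The set and the coefficients may depend on the whole past. The algorithms treated in the original proof are those for which (3) involves a single kernel in each round. Definition 1 also admits combinations of kernels. In the model of Li and Liao (2022, Assumption 3), a memory budget of $\mathcal T$ quanta holds at most $\alpha\mathcal T$ examples for a constant $\alpha$, which corresponds to $B=\lfloor\alpha\mathcal T\rfloor$.

An adversary is *oblivious* if it draws the whole sequence before the game, independently of the learner's random bits. Expectations are over both sources of randomness.

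## 3 Online kernel selection with memory constraints

This section states the lower bound and its deterministic counterpart. Both proofs are in the Appendix.

### 3.1 Lower bound

Fix a radius $r>0$, and put

$$
n=\min\{2B,T\},\qquad \mathbf u_j=r\mathbf e_j\quad(j\in[n]),\qquad \gamma_i=\kappa_i(\mathbf u_1,\mathbf u_1)-\kappa_i(\mathbf u_1,-\mathbf u_1).
$$

**Theorem 1** *Let $\kappa_1,\ldots,\kappa_K$ satisfy Assumption 1, with all $\gamma_i>0$. Draw $T$ examples independently and uniformly from*

$$
\{(y\mathbf u_j,\,y):j\in[n],\ y\in\{-1,1\}\}.
$$

*Each $\mathcal H_i$ contains a function $f_i^*$ with zero loss on this set and with $\|f_i^*\|_{\mathcal H_i}^2=2n/\gamma_i$. Every $B$-budgeted algorithm satisfies, for all $i\in[K]$,*

$$
\mathbb E[\mathrm{Reg}(\mathcal H_i)]\ \ge\ \frac T2\ \ge\ \frac{\sqrt{\gamma_i}}4\,\|f_i^*\|_{\mathcal H_i}\,L\max\Big\{\sqrt T,\frac T{\sqrt B}\Big\}.\tag{4}
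$$

To obtain (1), take any Gaussian kernels $\kappa_i(\mathbf x,\mathbf z)=\exp(-\|\mathbf x-\mathbf z\|_2^2/\sigma_i)$. Then $\gamma_i=1-\exp(-4r^2/\sigma_i)$. The original proof has the same factor $\sqrt{\gamma_i}$ when its instances are at distance $2r$. With $r^2=\max_i\sigma_i$, the constant in (4) exceeds $1/5$ for all widths and all $K$, $B$ and $T$. Thus (4) gives both lines of (1), and $B$ may be replaced there by $\alpha\mathcal T\ge B$. As in the original construction, the competitor has zero loss and norm $\Theta(\sqrt{\min\{B,T\}})$.

**Remark 1** The minimizer in (1) is not unique. Like Li and Liao (2022), we exhibit a specific one. Inequality (4) then also holds for every minimizer of smaller norm. This includes the minimizer of least norm, and the orthogonal projection of $f_i^*$ onto $\mathrm{span}\{\kappa_i(\mathbf x_t,\cdot):t\in[T]\}$, which agrees with $f_i^*$ on the data.

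**Remark 2** Even kernels such as $\langle\mathbf x,\mathbf z\rangle^2$ have $\gamma_i=0$. To include them, work in $\mathbb R^{2n}$, replace each pair $(\mathbf u_j,-\mathbf u_j)$ by $(r\mathbf e_{2j-1},r\mathbf e_{2j})$ with labels $(1,-1)$, and set $\gamma_i=\kappa_i(r\mathbf e_1,r\mathbf e_1)-\kappa_i(r\mathbf e_1,r\mathbf e_2)$. Identity (5) in the Appendix still holds after this substitution, and the rest of the proof is unchanged. The new $\gamma_i$ is positive for all Gaussian kernels and all kernels $(\langle\mathbf x,\mathbf z\rangle+c)^p$ with $c\ge0$ and integer $p\ge1$, so any collection of these is covered.

### 3.2 One hard sequence for all algorithms

The statement of Li and Liao (2022) can also be read as asking for one fixed sequence that is hard for every algorithm. With Gaussian kernels this is impossible. Given the sequence, consider the algorithm that stores $\mathbf x_1$ and plays $f_t=y_t\kappa_1(\mathbf x_1,\cdot)/\kappa_1(\mathbf x_1,\mathbf x_t)$ for $t\ge2$, with these coefficients built in. Its total loss is $1$.

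Their theorem leaves the choice of kernels free, however, and polynomial kernels do admit such a sequence. Here we use the fact that, under a memory budget, a discarded example is lost until it arrives again:

$$
S_{t+1}\subseteq S_t\cup\{\mathbf x_t\}.
$$

We call a $B$-budgeted algorithm with this property *memory-bounded*.

**Theorem 2** *Let $\kappa_i(\mathbf x,\mathbf z)=\langle\mathbf x,\mathbf z\rangle^i$ for $i\in[K]$, and let $n=\min\{2B,T\}$. Let $\mathbf x_t$ run cyclically through $\mathbf e_1,\ldots,\mathbf e_n$, with all $y_t=1$. Each $\mathcal H_i$ contains a function $f_i^*$ with zero loss and norm $\sqrt n$. Every run of every memory-bounded algorithm satisfies, for all $i\in[K]$,*

$$
\mathrm{Reg}(\mathcal H_i)\ \ge\ \frac T2\ =\ \frac12\,\|f_i^*\|_{\mathcal H_i}\,L\max\Big\{\sqrt T,\frac T{\sqrt{2B}}\Big\}.
$$

This gives (1) without an expectation. Because the sequence is fixed, the bound holds even if the coefficients in (3) are chosen after $\mathbf x_t$ is revealed.

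## 4 Online kernel selection with time constraints

In the time-constrained model of Li and Liao (2022), a static resource allocation gives $\mathcal T_j$ quanta to kernel $\kappa_j$. In round $t$ the algorithm selects a kernel $\kappa_{I_t}$ and a hypothesis with at most $\beta\mathcal T_{I_t}$ support vectors, where $\beta$ is a constant. Such an algorithm is $B$-budgeted for $B=\lfloor\beta\max_j\mathcal T_j\rfloor$, which we assume is at least $1$. This remains true if it keeps a separate buffer for each kernel, since Definition 1 imposes no relation between $S_t$ and $S_{t+1}$. Theorem 1 therefore yields their Theorem 7.

**Corollary 1** *Take any $K$ Gaussian kernels and the adversary of Theorem 1, with this $B$ and with $r^2=\max_i\sigma_i$. Every algorithm with static resource allocation $(\mathcal T_1,\ldots,\mathcal T_K)$ satisfies, for all $i\in[K]$,*

$$
\mathbb E[\mathrm{Reg}(\mathcal H_i)]\ge\frac15\,\|f_i^*\|_{\mathcal H_i}\,L\max\bigg\{\sqrt T,\frac T{\sqrt{\beta\max_j\mathcal T_j}}\bigg\}.
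$$

By Remark 1, $f_i^*$ may be taken in the span of the observed kernel functions, as their statement requires.

## 5 Conclusion and discussion

The lower bound for budgeted online kernel selection comes down to the fact that $B$ support vectors meet at most half of $2B$ coordinate axes. On the other axes, no Euclidean kernel separates a point from its negative. This also explains why the bound does not involve $K$: all the candidates share the same symmetry, so combining them does not help.

We have not revisited the upper bounds of Li and Liao (2022). Our hard examples, like theirs, need a dimension that grows with the problem, although $2B$ dimensions now suffice for every horizon. The argument does not determine the trade-off between regret and memory in a fixed dimension.

## Appendix

### Proof of Theorem 1

**Proof** For all $i\in[K]$, $j,k\in[n]$ and $y\in\{-1,1\}$, Assumption 1 gives

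$$
\kappa_i(y\mathbf u_k,\mathbf u_j)-\kappa_i(y\mathbf u_k,-\mathbf u_j)=\gamma_i\,y\,\mathbb I_{j=k}.\tag{5}
$$

Indeed, all the norms equal $r$, and the two inner products are both $0$ if $j\ne k$, and are $yr^2$ and $-yr^2$ if $j=k$.

*The competitor.* Let $f_i^*=\gamma_i^{-1}\sum_{j=1}^n[\kappa_i(\cdot,\mathbf u_j)-\kappa_i(\cdot,-\mathbf u_j)]$. By (5), $f_i^*(y\mathbf u_k)=y$. So $f_i^*$ has zero loss, and the regret equals the learner's cumulative loss. By the reproducing property,

$$
\|f_i^*\|_{\mathcal H_i}^2=\gamma_i^{-1}\sum_{j=1}^n\big[f_i^*(\mathbf u_j)-f_i^*(-\mathbf u_j)\big]=\frac{2n}{\gamma_i}.
$$

*The learner.* Condition on the first $t-1$ examples and on the learner's random bits. This fixes $S_t$ and $f_t$, and leaves $(\mathbf x_t,y_t)$ uniform. For at least $n-|S_t|$ indices $j$, neither $\mathbf u_j$ nor $-\mathbf u_j$ lies in $S_t$, and then $f_t(\mathbf u_j)=f_t(-\mathbf u_j)$ by (3) and (5). By (2) and $\ell\ge0$, the conditional expected loss is

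$$
\frac1{2n}\sum_{j=1}^n\big[\ell(f_t(\mathbf u_j),1)+\ell(f_t(-\mathbf u_j),-1)\big]\ \ge\ 1-\frac{|S_t|}n.
$$

Since $|S_t|\le\min\{B,t-1\}$, we have $\sum_t|S_t|\le\min\{BT,T^2/2\}=nT/2$. Summing over $t$ and taking expectations gives

$$
\mathbb E[\mathrm{Reg}(\mathcal H_i)]\ \ge\ \frac T2\ =\ \frac{\sqrt{\gamma_i}}4\,\|f_i^*\|_{\mathcal H_i}\frac T{\sqrt{n/2}}.
$$

As $n/2\le\min\{B,T\}$ and $L=1$, this proves (4). □

### Proof of Theorem 2

**Proof** We have $\kappa_i(\mathbf e_j,\mathbf e_k)=\mathbb I_{j=k}$. Hence $f_i^*=\sum_{j=1}^n\kappa_i(\mathbf e_j,\cdot)$ has zero loss and norm $\sqrt n$.

Call round $t$ a *hit* if $\mathbf x_t\in S_t$. In every other round $f_t(\mathbf x_t)=0$, and the learner pays $1$. No instance repeats within a pass through $\mathbf e_1,\ldots,\mathbf e_n$, so the instance of a hit was already stored when that pass began. Thus the first pass has no hits, and each later pass, complete or not, has at most $B$. Later passes exist only if $n=2B$, and there are fewer than $T/(2B)$ of them. So fewer than $T/2$ rounds are hits, and

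$$
\mathrm{Reg}(\mathcal H_i)\ \ge\ \frac T2\ =\ \frac12\,\|f_i^*\|_{\mathcal H_i}\frac T{\sqrt n}.
$$

Substituting $n=\min\{2B,T\}$ and $L=1$ gives the claim. □

## References

Cesa-Bianchi, N., Mansour, Y., & Shamir, O. (2015). On the complexity of learning with kernels. In *Proceedings of the 28th Annual Conference on Learning Theory* (pp. 297–325).

Cotter, A., Shalev-Shwartz, S., & Srebro, N. (2013). Learning optimally sparse support vector machines. In *Proceedings of the 30th International Conference on Machine Learning*.

Dekel, O., Shalev-Shwartz, S., & Singer, Y. (2008). The Forgetron: A kernel-based Perceptron on a budget. *SIAM Journal on Computing, 37*(5), 1342–1372.

Li, J., & Liao, S. (2022). Worst-case regret analysis of computationally budgeted online kernel selection. *Machine Learning, 111*, 937–976.

Li, J., & Liao, S. (2024). Learnability in online kernel selection with memory constraint via data-dependent regret analysis. arXiv:2407.00916. Journal version: *Journal of Computer Science and Technology*, doi:10.1007/s11390-024-2896-z.

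Sleator, D. D., & Tarjan, R. E. (1985). Amortized efficiency of list update and paging rules. *Communications of the ACM, 28*(2), 202–208.

Zhang, L., Yi, J., Jin, R., Lin, M., & He, X. (2013). Online kernel learning with a near optimal sparsity bound. In *Proceedings of the 30th International Conference on Machine Learning* (pp. 621–629).
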